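# ℓ₂-Relaxation under Weak Group Separation: Sharp Exponents for the Best Tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far tuning can improve the ℓ₂-relaxation estimator of Shi, Su and Xie when latent groups may be arbitrarily close to one another. We consider $T$ independent Gaussian observations on $N\asymp T$ forecasts, which fall into a fixed number of groups of comparable size. The optimal weights are diversified and the optimal risk is of order one. Idiosyncratic variances are constant within groups and differ across groups by a factor of at most $H$. For $1\le H<2$, the worst-case excess risk under the best tuning has exact order
$$T^{-2/(2+H)}(\log T)^{-(3H-1)/(2H+4)}.$$
For $H\ge2$ it is $T^{-1/2+o(1)}$. The lower bounds hold simultaneously for all values of the tuning parameter, and hold-out validation attains the upper bounds without knowledge of $H$. The minimax rate in this model is $1/T$. Thus ℓ₂-relaxation is polynomially suboptimal in the worst case, and the variance ratio determines the exponent.

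## 1 Introduction

Combining $N$ forecasts, or holding $N$ assets at minimum variance, calls for weights $w$ that sum to one and make $w'\Sigma w$ small. The variance-covariance (VC) matrix $\Sigma$ is unknown, and its sample version $\widehat\Sigma$ is unreliable when $N$ is comparable to the sample size $T$. Shi, Su and Xie (2025, hereafter SSX) propose the *ℓ₂-relaxation* weights $\widehat w_\tau$, which solve
$$\min_{w,\gamma}\ \tfrac12\|w\|^2\quad\text{subject to}\quad 1_N'w=1,\qquad \|\widehat\Sigma w+\gamma1_N\|_\infty\le\tau. \tag{1.1}$$

SSX assume that the forecasts form $K$ latent groups whose $K\times K$ core VC matrix has eigenvalues bounded away from zero and infinity. For fixed $K$ and $N\asymp T$, their Theorem 2 bounds the excess risk by $O_p(\tau)$, where $\tau$ must dominate $\sqrt{(\log T)/T}$. They leave the optimal choice of $\tau$ open.

The eigenvalue condition requires the groups to be well separated. It excludes, for example, two groups of forecasters who differ only in whether they use one weak predictor. We remove the condition in a Gaussian version of their model and ask how good the *best* point on the path $\tau\mapsto\widehat w_\tau$ can be.

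The bound $O_p(\tau)$ survives. Whether its exponent can be improved depends on the ratio $H$ between the largest and smallest idiosyncratic variances. With fixed $K$, $N\asymp T$ and the other conditions of Assumption 1 below, the worst-case excess risks are as follows.

| Procedure | Worst-case excess risk |
|---|---|
| ℓ₂-relaxation, best $\tau$, $H=1$ | $\asymp T^{-2/3}(\log T)^{-1/3}$ |
| ℓ₂-relaxation, best $\tau$, $1<H<2$ | $\asymp T^{-2/(2+H)}(\log T)^{-(3H-1)/(2H+4)}$ |
| ℓ₂-relaxation, best $\tau$, $H\ge2$ | $T^{-1/2+o(1)}$ |
| Ridge, any $H$ | $O(T^{-2/3})$ |
| Best estimator, any $H$ | $\asymp T^{-1}$ |

The first three rows are our contribution, and the last two are benchmarks. Any polynomial improvement on $T^{-1/2}$ requires a $\tau$ so small that the oracle weights violate the constraint in (1.1). It also requires weights of much larger norm than the oracle's.

**Literature Review.** Two papers extend the theory of SSX. Shi and Wang (2025) treat regression under a factor model and allow the factor strength to vanish. When $N\asymp T$, their conditions require it to dominate $((\log T)/T)^{1/4}$. They find that heteroskedasticity does not affect the consistency of prediction. Our results concern the next order, where it governs the exponent. Liao, Shi and Zheng (2025) treat synthetic control, allowing a rank-deficient core but keeping the factors strong. Both papers keep $\tau$ above the noise level. To our knowledge, neither a lower bound over the whole path nor an analysis of the range of $\tau$ just below that level was available.

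Lower bounds that hold for every tuning are known for the Lasso and related sparse estimators; see Dalalyan, Hebiri and Lederer (2017), Zhang, Wainwright and Jordan (2017), Bellec (2018), and Pathak and Ma (2024). We borrow the form of the question from them. That the Lasso can gain from a penalty below the universal level is also known (Bellec, Lecué and Tsybakov, 2018).

We claim no novelty for the benchmarks or for the validation step. Bing et al. (2021) analyze principal component regression and data splitting in factor models. Boot and Keijsers (2025) compare ridge with principal components under weak loadings.

**Organization.** Section 2 defines the loss and the tuning rules. Section 3 gives the model, the example and the theorems. Section 4 concludes. All proofs are in the Appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_\infty$ for the largest absolute entry. The standard normal upper tail is $\bar\Phi$, and "w.p.a.1" means with probability approaching one. Positive constants $c,C$ do not depend on $T$ and may change from line to line. Throughout,
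$$\delta:=\sqrt{(\log T)/T}.$$

## 2 Formulation

### 2.1 Excess Risk

Let $e_1,\dots,e_T\in\mathbb R^N$ be mean-zero forecast errors with VC matrix $\Sigma$, and let $\widehat\Sigma:=T^{-1}\sum_te_te_t'$. For Gaussian data, demeaning would only replace $T$ by $T-1$ and rescale $\tau$.

Let $w_0$ minimize $w'\Sigma w$ subject to $1_N'w=1$. The excess risk of a weight vector is
$$R(w):=w'\Sigma w-w_0'\Sigma w_0.$$
Here $w'\Sigma w$ is the out-of-sample risk of SSX, averaged over an independent test sample.

### 2.2 Tuning by a Norm Budget

Problem (1.1) is feasible for every $\tau\ge0$, and $\|\widehat w_\tau\|$ is nonincreasing in $\tau$. For $\rho\ge1/N$, let $\tau(\rho)$ be the smallest $\tau\ge0$ with $\|\widehat w_\tau\|^2\le\rho$. This rule needs no estimate of the noise level.

The *validated* weights $\widehat w^{\rm val}$ are obtained in two steps. First, compute $\widehat w_{\tau(\rho)}$ on the first half of the sample for $\rho=2^j/N$, $0\le j\le\log_2N$. Second, keep the candidate with the smallest mean squared combined error on the second half.

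## 3 Theoretical Analysis

### 3.1 Weakly Separated Groups

Let $\mathcal G_1,\dots,\mathcal G_K$ partition the forecasts. Write $N_k:=|\mathcal G_k|$, and let $Z$ be the $N\times K$ membership matrix. The total weights of the groups form the vector $b:=Z'w$.

**Assumption 1.** The constants $K\ge2$, $H\ge1$ and $\bar c\ge 2K$ are fixed.

(a) The $e_t$ are i.i.d. $N(0,\Sigma)$ with $\Sigma=Z\Sigma^{\rm co}Z'+\Omega$. The core $\Sigma^{\rm co}$ is positive semidefinite, and $\Omega$ is diagonal with $\Omega_{ii}=\sigma_k^2\in[1,H]$ for $i\in\mathcal G_k$.

(b) $1/\bar c\le N/T\le\bar c$, and $N_k\ge N/\bar c$ for all $k$.

(c) $1/\bar c\le w_0'\Sigma w_0\le\bar c$ and $\|w_0\|^2\le\bar c/N$.

For a suitable $\bar c$, the eigenvalue condition of SSX implies (c). Part (c), however, allows a singular or nearly singular core. All parameters may vary with $T$. Our upper bounds hold along every such sequence, and hence uniformly over the class.

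**Example 1.** Take two groups of size $N/2$, with $N/T$ as in Assumption 1(b), and let
$$e_{it}=\begin{cases}f_{0t}+u_{it},&i\in\mathcal G_1,\\ f_{0t}+\sqrt\lambda\,f_{1t}+\sqrt H\,u_{it},&i\in\mathcal G_2.\end{cases}$$
All $f_{0t},f_{1t},u_{it}$ are independent standard normal. The second group omits a predictor whose contribution has variance $\lambda$. The core is that of Example 4 in SSX, now with a small coefficient.

For weights that sum to one, $w'\Sigma w=1+\lambda b_2^2+w'\Omega w$. The optimum is equal within groups, has $b_2\in[0,1/2]$, and has risk at most $1+2/N$. Hence Assumption 1 holds and
$$R(w)\ge\lambda b_2^2+\|w\|^2-2/N. \tag{3.1}$$
Splitting a group into identical subgroups embeds the example in the class for any $K\ge2$.

### 3.2 Asymptotic Theory

We begin with the range of $\tau$ considered by SSX.

**Proposition 1.** Under Assumption 1 there is a constant $C_0$ such that $R(\widehat w_\tau)=O_p(\tau)$ for every deterministic sequence $\tau\in[C_0\delta,1]$. In Example 1 with $\lambda=\tau$, we have $\widehat w_\tau=1_N/N$ and $R(\widehat w_\tau)\ge\tau/5$ w.p.a.1.

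Smaller values of $\tau$ trade a larger norm for a smaller bias. The terms of this trade are given by
$$m_T(\rho):=T^{-1}\rho^{-H/2}(\log T)^{-(3H-1)/4}.$$

**Theorem 1 (Lower bound over the whole path).** Fix $H\ge1$ and $\epsilon\in(0,1/4]$. In Example 1, suppose
$$T^{-1}\le\rho\le T^{-1/2-\epsilon},\qquad T^{-3/4}\le\lambda\le T^{-1/2-\epsilon},\qquad\lambda\le m_T(\rho).$$
There is $c_0>0$ such that, w.p.a.1, every $\tau\ge0$ with $\|\widehat w_\tau\|^2\le c_0\rho$ gives $|b_2|\ge1/4$. Consequently, w.p.a.1,
$$\inf_{\tau\ge0}R(\widehat w_\tau)\ge\min\{c_0\rho,\lambda/16\}-2/N.$$

The infimum is taken after the data are drawn. The theorem therefore covers cross-validation, and even rules that know $\Sigma$. The next result shows that no design in the class is harder, up to constants.

**Theorem 2 (Upper bound).** Let Assumption 1 hold with $1\le H<2$. If $T^{-1/H+\epsilon}\le\rho\le T^{-1/2-\epsilon}$ for some fixed $\epsilon>0$, then
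$$R(\widehat w_{\tau(\rho)})=O_p\big(\rho+m_T(\rho)\big).$$

The equation $\rho=m_T(\rho)$ has the solution
$$r_T(H):=T^{-2/(2+H)}(\log T)^{-(3H-1)/(2H+4)}.$$

**Theorem 3 (Rate under the best tuning).**

(a) Let $1\le H<2$. Under Assumption 1, both $\inf_\tau R(\widehat w_\tau)$ and $R(\widehat w^{\rm val})$ are $O_p(r_T(H))$. In Example 1 with $\lambda=r_T(H)$, we have $\inf_\tau R(\widehat w_\tau)\ge c\,r_T(H)$ w.p.a.1.

(b) Let $H\ge2$. Under Assumption 1, both quantities are $O_p(\delta)$. For each $\epsilon\in(0,1/4]$, Example 1 with $\lambda=T^{-1/2-\epsilon}$ gives $\inf_\tau R(\widehat w_\tau)\ge cT^{-1/2-\epsilon}$ w.p.a.1.

SSX also prove that their weights approach the oracle weights, whose squared norm is of order $1/N$. Under weak separation, keeping that order rules out any improvement in the exponent, even when $H=1$.

**Corollary 1.** Fix $H\ge1$ and $\epsilon\in(0,1/4]$. In Example 1 with $\lambda=T^{-1/2-\epsilon}$, every data-dependent $\widehat\tau$ with $\|\widehat w_{\widehat\tau}\|^2=O_p(1/N)$ has $R(\widehat w_{\widehat\tau})\ge\lambda/17$ w.p.a.1.

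These losses come from the method, as two comparisons show. Let $\widehat w^{\rm ridge}$ minimize $w'\widehat\Sigma w+T^{1/3}\|w\|^2$ subject to $1_N'w=1$. Let $P:=I_N-1_N1_N'/N$, and let $\Pi$ project onto the leading $K-1$ eigenvectors of $P\widehat\Sigma P$. Let $\widehat w^{\rm PC}$ minimize $w'\widehat\Sigma w$ over $1_N/N+\operatorname{range}(\Pi)$.

**Proposition 2 (Benchmarks).** Under Assumption 1, $R(\widehat w^{\rm ridge})=O_p(T^{-2/3})$ and $R(\widehat w^{\rm PC})=O_p(1/T)$. No estimator has excess risk $o_p(1/T)$ along all sequences satisfying Assumption 1.

For every $H>1$, therefore, one fixed ridge penalty beats the entire ℓ₂-relaxation path by a power of $T$ in Example 1 with a suitable $\lambda$.

**Remark 1.** The following heuristic, which ignores logarithms, is a guide to the proofs. At the oracle weights, the constraints of group $k$ carry Gaussian noise of size $\sigma_k/\sqrt T$. Lower $\tau$ until a fraction $p$ of the constraints bind in the noisiest group. This adds about $p$ to the risk.

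In the quietest group, only a fraction $p^H$ then bind. The Lagrange multipliers sum to zero, so moving weight between two groups needs binding constraints in both. With $n=Tp^H$ such constraints, the program reacts to a separation $\lambda$ only if $\lambda\gtrsim(Tn)^{-1/2}$. Equating this threshold with $p$ gives the exponent $2/(2+H)$. At $H=2$, the corresponding $n$ has fallen to order one.

## 4 Conclusion

Under Assumption 1, the worst-case exponent of optimally tuned ℓ₂-relaxation is $\max\{2/(2+H),1/2\}$, while the minimax exponent is one. The hard examples violate the eigenvalue condition of SSX, so they do not contradict the theorems of that paper. They show how far its risk bound can be improved once separation is not guaranteed.

For $H\ge2$ we determine the exponent but not the logarithmic factor. We do not treat serial dependence, non-Gaussian errors, or other growth rates of $N$. The last restriction matters, because minimum-norm interpolation, which is the case $\tau=0$, becomes accurate when $N$ is much larger than $T$ (Bunea, Strimas-Mackey and Wegkamp, 2022).

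## A Technical Appendix

We use three published facts. The first two are in Wainwright (2019, Chapters 2 and 6).

- **(F1)** An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2L^2)}$.
- **(F2)** A $T\times N$ standard Gaussian matrix has norm above $\sqrt T+\sqrt N+t$ with probability at most $e^{-t^2/2}$.
- **(F3)** (Eicker, 1979; Jaeschke, 1979.) The empirical distribution function $F_n$ of $n$ independent uniform variables satisfies
$$\sup_{0<p<1}\frac{\sqrt n\,|F_n(p)-p|}{\sqrt{p(1-p)}}=O_p\big(\sqrt{\log\log n}\big).$$

The inequalities below hold on an event that has probability approaching one and does not depend on $\tau$ or $w$. All remainder terms are uniform in $\tau$.

### A.1 Reduction and Optimality Conditions

Let $X:=T^{-1/2}(e_1,\dots,e_T)'$, $D:=Z'Z$ and $Q:=I_N-ZD^{-1}Z'$. Put $Y:=XZD^{-1}$ and $V:=XQ$, so that $X=YZ'+V$.

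Since $Q\Sigma Z=0$, the matrices $Y$ and $V$ are independent. Enlarging the probability space, we write $V=UQ$. Here $U$ is independent of $Y$ and has independent entries $U_{ti}\sim N(0,\Omega_{ii}/T)$. By (F2), $\|V\|\le\|U\|\le C$.

The rows of $\sqrt T\,Y$ are i.i.d. $N(0,\Gamma)$, where $\Gamma:=\Sigma^{\rm co}+\operatorname{diag}(\sigma_k^2/N_k)\succeq I_K/N$. With $b=Z'w$ and $v:=Qw$, we have $w'\Sigma w=b'\Gamma b+v'\Omega v$. Thus $Qw_0=0$, and with $b_0:=Z'w_0$,
$$R(w)=(b-b_0)'\Gamma(b-b_0)+v'\Omega v.$$

Let $\tilde b$ minimize $\|Yb\|$ subject to $1_K'b=1$. Define the oracle weights $\tilde w:=ZD^{-1}\tilde b$, and let $q:=\|Y\tilde b\|$. The first-order conditions for $\tilde b$ and $b_0$ give
$$\|Y(\tilde b-b_0)\|^2=-(\tilde b-b_0)'(Y'Y-\Gamma)b_0.$$
Also $\Gamma^{-1/2}Y'Y\Gamma^{-1/2}=I_K+O_p(T^{-1/2})$. With $\Gamma\succeq I_K/N$ and Assumption 1, it follows that
$$R(\tilde w)=O_p(1/T),\qquad\|\tilde b\|=O_p(1),\qquad\|\tilde w\|^2=O_p(1/T),\qquad c\le q\le C. \tag{A.1}$$

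Let the $K-1$ columns of $O$, chosen as a function of $Y$, be an orthonormal basis of $\{Yz:1_K'z=0\}$. They are orthogonal to $Y\tilde b$. Define
$$\xi:=U'Y\tilde b,\qquad G:=V'O,\qquad S:=V'V,\qquad W:=S-q^{-2}Q\xi\xi'Q.$$
Conditionally on $Y$:

- the $\xi_i$ are independent $N(0,q^2\Omega_{ii}/T)$;
- $\xi$ is independent of $(G,W)$;
- $TW$ is Wishart with $T-1$ degrees of freedom and scale matrix $Q\Omega$.

For any $w$ with $1_N'w=1$, put $h:=O'Y(b-\tilde b)$. Then $Xw=Y\tilde b+Oh+Vv$, and
$$R(w)\le C(\|h\|^2+\|v\|^2)+O_p(1/T). \tag{A.2}$$
For any $\gamma$, put $\mu:=Y'Xw+\gamma1_K$. Then
$$g:=\widehat\Sigma w+\gamma1_N=Z\mu+Q\xi+Gh+Sv. \tag{A.3}$$
The entries of $\mu$ are the group averages of $g$, so $\|\mu\|_\infty\le\|g\|_\infty$. For every $z$ with $1_K'z=0$,
$$z'\mu=(O'Yz)'(h+G'v). \tag{A.4}$$
Taking $z=b-\tilde b$ gives
$$\|h\|^2\le2(b-\tilde b)'\mu+C\|v\|^2. \tag{A.5}$$

Now let $(w,\gamma)$ solve (1.1). As in SSX, we work with its multipliers. The constraints are linear, so there are $\alpha\in\mathbb R^N$ and $\nu\in\mathbb R$ with
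$$w=\nu1_N-\widehat\Sigma\alpha,\qquad1_N'\alpha=0,\qquad|g_i|\le\tau,\qquad\alpha_ig_i=\tau|\alpha_i|. \tag{A.6}$$
Put $a:=Z'\alpha$ and $\ell:=O'Ya$, so that $X\alpha=O\ell+V\alpha$. Applying $Q$ and $D^{-1}Z'$ to the first equation in (A.6) gives
$$v=-G\ell-S\alpha,\qquad z'D^{-1}b=-(O'Yz)'(\ell+G'\alpha)\quad\text{if }1_K'z=0. \tag{A.7}$$

Finally, $\widehat\Sigma\tilde w=q^21_N+Q\xi$. Hence (A.6) gives $w'(w-\tilde w)=\alpha'Q\xi-\tau\|\alpha\|_1$. Both $\|\tilde w\|$ and $\|\xi-Q\xi\|$ are $O_p(T^{-1/2})$, and so at most $\delta$. Therefore
$$\|w\|^2+\tau\|\alpha\|_1\le\alpha'\xi+\delta(\|w\|+\|\alpha\|). \tag{A.8}$$

### A.2 Concentration

Set $\delta_0:=(T\log T)^{-1/2}$ and $\omega:=(\log T)^{1/4}$. Note that $\omega^2\delta_0^2=o(1/T)$. Define the exceedance counts and their conditional mean by
$$n_k^\pm(x):=\#\{i\in\mathcal G_k:\pm\xi_i>x\},\qquad n_k(x):=N_k\bar\Phi\big(x\sqrt T/(q\sigma_k)\big).$$
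Let $\operatorname{st}(y):=\operatorname{sign}(y)(|y|-\tau)_+$ denote soft thresholding, and set
$$\Psi_k(y):=\sum_{i\in\mathcal G_k}\operatorname{st}(\xi_i+y).$$

Let $d_k:=\sigma_k^4+\sigma_k^2\operatorname{tr}(\Omega)/T$, so that $1\le d_k\le C$. Let $\Delta$ be the diagonal matrix with entries $d_k$ on $\mathcal G_k$. Let $M$ stack the rows of the four matrices
$$W-\Omega,\qquad W^2-\Delta,\qquad G',\qquad G'W.$$

**Lemma S1.** Under Assumption 1, the following hold w.p.a.1.

(a) $\|\xi\|\le C$, $\|\xi\|_\infty\le C\delta$ and $\|\xi-Q\xi\|_\infty\le\delta/\sqrt N$. For all $x\ge0$,
$$n_k(x)/2-\omega^2\le n_k^\pm(x)\le2n_k(x)+\omega^2.$$

(b) Fix $0<c_1<C_1$. Uniformly in $\tau\in[c_1\delta,C_1\delta]$, with $n_k:=n_k(\tau)$,
$$n_k(\tau\pm2\delta_0)\asymp n_k,\qquad|\Psi_k(0)|\le C\omega\delta_0\sqrt{n_k},\qquad\sum_{i\in\mathcal G_k}\operatorname{st}(\xi_i)^2\le C\delta_0^2(n_k+\omega^2).$$
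The slope of $\Psi_k$ is at least $n_k/2-\omega^2$ everywhere. It is at most $C(n_k+\omega^2)$ on $[-\delta_0,\delta_0]$.

(c) $\|M\|_\infty\le C\delta$ and $\|MQ\xi\|_\infty\le C\delta$. For all $\tau$ and $\mu$ with $\|\mu\|_\infty\le\tau$, the vector with entries $\alpha_i^\circ:=\operatorname{st}(\xi_i+\mu_k)/d_k$, $i\in\mathcal G_k$, satisfies
$$\|M\alpha^\circ\|_\infty\le C\delta(\|\alpha^\circ\|+1/T).$$

**Proof.** Condition on $Y$.

**Part (a).** We have $\|\xi\|\le q\|U\|$. The two sup-norm bounds follow from Gaussian tails, since each group average of $\xi$ is $O_p(1/T)$. By (F3),
$$|n_k^\pm(x)-n_k(x)|\le\omega\sqrt{n_k(x)}\quad\text{for all }x\ge0, \tag{A.9}$$
which implies the last claim.

**Part (b).** For $x\ge c_1\delta/2$, the Gaussian hazard rate gives $-(\log n_k)'(x)\asymp Tx$. Since $T\delta=1/\delta_0$, this proves the first claim. It also gives $n_k(\tau+x)\le n_ke^{-cx/\delta_0}$ for $x\ge0$. Insert this bound and (A.9) into
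$$\Psi_k(0)=\int_0^\infty(n_k^+-n_k^-)(\tau+x)\,dx,\qquad\sum_{i\in\mathcal G_k}\operatorname{st}(\xi_i)^2=\int_0^\infty2x\,(n_k^++n_k^-)(\tau+x)\,dx$$
to obtain the next two claims.

The slope of $\Psi_k$ at $y$ is $n_k^+(\tau-y)+n_k^-(\tau+y)$ almost everywhere. It is at least $n_k^+(\tau)$ for $y\ge0$ and at least $n_k^-(\tau)$ for $y\le0$. Both slope bounds now follow from (a) and the first claim.

**Part (c).** Symmetry under $U\mapsto-U$ gives $E[G]=0$ and $E[G'W]=0$. The Wishart moments are
$$E[W]=(1-T^{-1})Q\Omega,\qquad E[W^2]=(1-T^{-1})\{Q\Omega^2+T^{-1}\operatorname{tr}(Q\Omega)\,Q\Omega\}.$$
Hence $\|E[M]\|_\infty\le C/T$, and $\|E[M]x\|_\infty\le C\delta$ for each unit vector $x$.

Fix such an $x$. Each entry of $Mx$ is a polynomial in $U$ of degree at most four. On $\{\|U\|\le C\}$ it is $C$-Lipschitz in the Frobenius norm. Extend it to a globally $C$-Lipschitz function. By (F2) and the Cauchy–Schwarz inequality, the extension changes its mean by an exponentially small amount. So (F1) and a union bound give $\|Mx\|_\infty\le C\delta$ with probability at least $1-T^{-10}$.

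Since $\xi$ is independent of $M$, we may apply this bound simultaneously, after normalization, to:

- the coordinate vectors;
- the vector $Q\xi$;
- the vectors with entries $(\pm\xi_i-y)_+1\{i\in\mathcal G_k\}$, for $y\in T^{-2}\mathbb Z\cap[0,1]$.

Each $\alpha^\circ$ lies within $CT^{-3/2}$ of a linear combination of $2K$ vectors of the last kind with disjoint supports. Since $\|M\|\le C$, the claim follows. ∎

Fix $C_0$ so that $\|Q\xi\|_\infty+\|G\|_\infty\le C_0\delta/2$ w.p.a.1. Then $\tilde w$ is feasible in (1.1) whenever $\tau\ge C_0\delta$.

We also use the following consequence of $\bar\Phi(t)\asymp t^{-1}e^{-t^2/2}$:
$$\bar\Phi(\sqrt H\,t)\asymp(\log T)^{(H-1)/2}\,\bar\Phi(t)^H\quad\text{for }t\asymp\sqrt{\log T}. \tag{A.10}$$

### A.3 The Dual Solution below the Noise Level

The next lemma shows that the multipliers are close to soft-thresholded noise. It does not require the oracle to be feasible, and it uses no eigenvalue of the core.

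**Lemma S2.** Let Assumption 1 hold and fix $\kappa\in(0,1/16]$. W.p.a.1, the following hold for every $\tau\le C_0\delta$ whose solution $w=\widehat w_\tau$ has $\|w\|^2\le T^{-1/2-4\kappa}$. Here $\Lambda:=\|w\|+\|h\|$.

(a) $\tau\ge c\delta$, and $n_k(\tau)\le C\|w\|^2T\log T$ for every $k$.

(b) $\|\alpha\|+\|\ell\|\le C\|w\|$.

(c) $\|G'\alpha\|+\|G'v+G'G\ell\|\le C\delta\Lambda$.

(d) $\Psi_k(\mu_k-\zeta)\le d_ka_k\le\Psi_k(\mu_k+\zeta)$ for every $k$, where $\zeta:=C\delta\Lambda\le\delta_0$.

**Proof.** Put $s:=T^{1/2-\kappa}$, so that $\delta s\to0$.

**Step 1: a preliminary bound.** We have $\|\mu\|_\infty\le\tau$ and $\|b\|\le\sqrt N\|w\|\le T^{1/4}$. So (A.5) gives $\|h\|^2\le T^{-1/5}$, and hence $\delta\Lambda=o(\delta_0)$. Since $\|w\|\ge N^{-1/2}$,
$$\|Gh\|_\infty+\|\xi-Q\xi\|_\infty\le C\delta\Lambda\le\delta_0. \tag{A.11}$$

**Step 2: few constraints are close to binding.** Let $x_k:=\tau-|\mu_k|\ge0$, and let $\pm$ be the sign of $\mu_k$ (either sign if $\mu_k=0$). By (A.3), (A.11) and feasibility, every $i\in\mathcal G_k$ with $\pm\xi_i>x_k+2\delta_0$ has $|(Sv)_i|\ge\delta_0$. As $\|Sv\|\le C\|w\|$, there are at most $C\|w\|^2/\delta_0^2$ such indices. Lemma S1(a) and $\|w\|^2\ge1/N$ give
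$$n_k(x_k+2\delta_0)\le C\|w\|^2T\log T\le T^{1/2-3\kappa}. \tag{A.12}$$

For fixed $\theta>0$, we have $n_k(q\sigma_k\sqrt{2\theta}\,\delta)\asymp T^{1-\theta}/\sqrt{\log T}$. Thus (A.12) forces
$$x_k+2\delta_0\ge q\sigma_k\sqrt{1+4\kappa}\,\delta.$$
In particular $\tau\ge c\delta$. Part (a) follows from (A.12), the inequality $x_k\le\tau$, and Lemma S1(b).

Let $J$ collect, over all $k$, the indices $i\in\mathcal G_k$ with $|\xi_i|>q\sigma_k\sqrt{1+2\kappa}\,\delta$. Then $|J|\le s$, and
$$|\xi_i|+|\mu_k|\le\tau-c\delta\quad\text{for }i\in\mathcal G_k\setminus J. \tag{A.13}$$

**Step 3: the size of the multipliers.** By (A.13),
$$\alpha'\xi\le(\tau-c\delta)\|\alpha\|_1+C\delta\sqrt s\,\|\alpha\|.$$
So (A.8) gives $\|\alpha\|_1\le C(\sqrt s\,\|\alpha\|+\|w\|)$.

By (A.6), $\|X\alpha\|^2=-\alpha'w$. Projecting $X\alpha$ off the columns of $O$, we obtain
$$\|\alpha\|\|w\|\ge\|X\alpha\|^2\ge\alpha'W\alpha-\|G'\alpha\|^2\ge\|\alpha\|^2-C\delta\|\alpha\|_1^2.$$
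Since $\delta s\to0$, this implies $\|\alpha\|\le2\|w\|$. Then $\|\ell\|\le\|X\alpha\|+\|V\alpha\|\le C\|w\|$, which proves (b). Moreover, $\|\alpha\|_1\le C\sqrt s\,\|w\|=o(1)$.

**Step 4: the expansion.** By (A.7) and the definition of $W$,
$$Sv=-W^2\alpha-WG\ell-q^{-2}(\xi'Q\alpha)\,WQ\xi+q^{-2}(\xi'v)\,Q\xi.$$
By Lemma S1 and (b), the last three terms have sup-norm at most $C\delta\|w\|$. Together with (A.3) and (A.11), this gives
$$g+\Delta\alpha=Z\mu+\xi+\chi,\qquad\|\chi\|_\infty\le C\delta\Lambda+\|M\alpha\|_\infty. \tag{A.14}$$
The last two conditions in (A.6) imply
$$d_k\alpha_i=\operatorname{st}(g_i+d_k\alpha_i)=\operatorname{st}(\xi_i+\mu_k+\chi_i),\qquad i\in\mathcal G_k. \tag{A.15}$$

The crude bound $\|M\alpha\|_\infty\le C\delta\|\alpha\|_1=o(\delta)$ shows that $\|\chi\|_\infty=o(\delta)$. By (A.13), both $\alpha$ and $\alpha^\circ$ therefore vanish outside $J$. Soft thresholding is 1-Lipschitz, so $\|\alpha-\alpha^\circ\|_1\le s\|\chi\|_\infty$. Lemma S1(c) now gives
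$$\|M\alpha\|_\infty\le C\delta\big(\|\alpha^\circ\|+T^{-1}+\|\alpha-\alpha^\circ\|_1\big)\le C\delta\big(\|w\|+s\|\chi\|_\infty\big).$$
Combine this with (A.14). Since $\delta s\to0$, we get $\|\chi\|_\infty+\|M\alpha\|_\infty\le C\delta\Lambda$.

Summing (A.15) over a group proves (d). Part (c) follows from the bound on $M\alpha$, Lemma S1(c), and the identity
$$G'v+G'G\ell=-G'W\alpha-q^{-2}(\xi'Q\alpha)\,G'Q\xi.\qquad∎$$

### A.4 Proofs of the Main Results

We first specialize to Example 1 with $\lambda\le1$ and $T\lambda\to\infty$. There $h$ and $\ell$ are scalars. Let $z=(-1,1)'$, and choose the sign of $O$ so that $\eta:=O'Yz>0$.

Since $z'\Gamma z=\lambda+2(1+H)/N$, we have $\eta^2=\lambda(1+o_p(1))$. By (3.1) and (A.1), $\tilde b_2=o_p(1)$. Also
$$h=\eta(b_2-\tilde b_2),\qquad\ell=\eta a_2,\qquad a_1=-a_2.$$
Equations (A.4) and (A.7) become
$$\mu_2-\mu_1=\eta(h+G'v),\qquad4(\tfrac12-b_2)=N\eta^2a_2+N\eta\,G'\alpha. \tag{A.16}$$

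For $w=1_N/N$ we have $v=0$, and we may choose $\gamma$ so that $\mu_1=-\mu_2$. Then (A.3) and (A.4) give $\|g\|_\infty\le\lambda/3+C_0\delta/2$. Equal weights solve (1.1) whenever they are feasible. Hence, w.p.a.1,
$$\widehat w_\tau=1_N/N\quad\text{for all }\tau\ge\max\{\lambda,C_0\delta\}. \tag{A.17}$$

**Proof of Proposition 1.** Since $\tilde w$ is feasible, $\|\widehat w_\tau\|^2\le\|\tilde w\|^2=O_p(1/T)$. Thus $\|b-\tilde b\|=O_p(1)$. Now (A.5) and (A.2) give $R(\widehat w_\tau)=O_p(\tau)$. The second claim follows from (A.17) and (3.1). ∎

**Proof of Theorem 1.** Suppose that some $\tau$ gives both $\|w\|^2\le c_0\rho$ and $|b_2|<1/4$, where $c_0\le1$. We derive a contradiction for small $c_0$. The constants $c,C$ below do not depend on $c_0$.

By (A.17), $\tau<C_0\delta$. So Lemma S2 applies with $\kappa=\epsilon/4$. We have $\Lambda^2\le C(\lambda+\rho)\le CT^{-1/2-\epsilon}$, and hence $\delta\Lambda=o(T^{-3/4})$. It follows that
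$$\zeta=o(\lambda),\qquad N\eta\,|G'\alpha|=o(1).$$

*The multipliers must be large.* The second equation in (A.16) gives
$$a_2\ge\frac{c}{T\lambda}. \tag{A.18}$$
In particular $\ell>0$, so $G'v\le C\delta\Lambda$ by Lemma S2(c). The first equation in (A.16) then gives $\mu_2-\mu_1\le\lambda/3$.

*The second group bounds $\mu_2$ from below.* Suppose $\mu_2+\zeta<-\lambda/3$. Lemmas S2(d) and S1(b) would give
$$a_2\le\Psi_2(-\lambda/3)\le C\omega\delta_0\sqrt{n_2}-\frac{\lambda n_2}{6}+\lambda\omega^2\le\frac{C\omega^2\delta_0^2}{\lambda}+\lambda\omega^2=o\Big(\frac1{T\lambda}\Big).$$
This contradicts (A.18). Hence $\mu_2+\zeta\ge-\lambda/3$, and therefore $\mu_1-\zeta\ge-\lambda$.

*The first group has too few binding constraints.* Lemma S2(a) gives $n_2\le Cc_0\rho T\log T$. Apply (A.10) with $t=\tau\sqrt T/(q\sqrt H)$ to obtain
$$n_1\le CT(\log T)^{(H-1)/2}(c_0\rho\log T)^H=\frac{Cc_0^H}{T\,m_T(\rho)^2}\le\frac{Cc_0}{T\lambda^2}.$$
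Since $\lambda\le\delta_0$, Lemmas S2(d) and S1(b) yield
$$a_2=-a_1\le-\Psi_1(-\lambda)\le C\omega\delta_0\sqrt{n_1}+C\lambda(n_1+\omega^2)\le\frac{Cc_0+o(1)}{T\lambda}.$$
For small $c_0$ this contradicts (A.18), which proves the first claim. The risk bound follows from (3.1). ∎

**Proof of Theorem 2.** Write $m:=m_T(\rho)$, $\tau:=\tau(\rho)$ and $w:=\widehat w_\tau$. The restrictions on $\rho$ give $\epsilon\le1/4$, $\delta^2=o(\rho)$ and $m\le T^{-1/2-\epsilon/2}$.

The oracle is feasible at $C_0\delta$, and $\|\tilde w\|^2<\rho$. Thus $\tau\le C_0\delta$, and Lemma S2 applies with $\kappa=\epsilon/4$. In particular $\tau>0$. The value of (1.1) is convex in $\tau$, hence continuous on $(0,\infty)$. So $\|w\|^2=\rho$.

*Every group has many exceedances.* Use $\alpha'\xi-\tau\|\alpha\|_1\le\|\alpha\|\|\operatorname{st}(\xi)\|$ in (A.8). With Lemma S2(b), this gives $\sqrt\rho\le C(\|\operatorname{st}(\xi)\|+\delta)$. By Lemma S1(b), $\max_kn_k\ge c\rho T\log T$.

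Apply (A.10) with $t=\tau\sqrt T/(q\max_k\sigma_k)$. For every $k$,
$$n_k\ge N_k\bar\Phi(\sqrt H\,t)\ge\frac{c}{Tm^2}\ge cT^\epsilon. \tag{A.19}$$
In the other direction, Lemma S2(a) gives $\delta n_k\to0$.

*The multipliers respond to $\mu$.* Suppose $\mu_k\ge0$. Lemmas S2(d) and S1(b) give
$$d_ka_k\ge\Psi_k(-\zeta)+\frac{n_k\mu_k}{3}\ge\frac{n_k\mu_k}{3}-Cn_k\zeta-C\omega\delta_0\sqrt{n_k}.$$
The case $\mu_k<0$ is symmetric. Multiply by $\mu_k$ and use the arithmetic–geometric mean inequality. Since $n_k\zeta^2=o(\delta\Lambda^2)$, we obtain
$$a_k\mu_k\ge cn_k\mu_k^2-C\delta\Lambda^2-C/T. \tag{A.20}$$

*The core cancels.* Add (A.4) with $z=a$ to (A.7) with $z=b-\tilde b$. The terms $\pm\ell'h$ cancel, and Lemma S2(b,c) gives
$$a'\mu+(b-\tilde b)'D^{-1}b=\ell'G'v-h'G'\alpha\le-\|G\ell\|^2+C\delta\Lambda^2.$$
Moreover,
$$(b-\tilde b)'D^{-1}b\ge\frac{\|b-\tilde b\|^2}{2N}-\frac{\|\tilde w\|^2}{2}.$$
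Combining these two displays with (A.1), (A.19) and (A.20), we get
$$\frac{\|\mu\|^2}{Tm^2}+\frac{\|b-\tilde b\|^2}{T}\le O_p(1/T)+C\delta\Lambda^2.$$

The left side is at least $2\|\mu\|\|b-\tilde b\|/(Tm)$. Since $Tm\delta\to0$,
$$\|\mu\|\|b-\tilde b\|\le O_p(m)+o(\Lambda^2).$$
Insert this into (A.5) and use $\Lambda^2\le2\rho+2\|h\|^2$. We obtain $\|h\|^2=O_p(m+\rho)$, and (A.2) completes the proof. ∎

**Proof of Theorem 3 and Corollary 1.** The lower bounds follow from Theorem 1 and (3.1), with these choices:

- for Theorem 3(a), $\rho=\lambda=r_T(H)$ and a sufficiently small $\epsilon$;
- for Theorem 3(b), $\rho=\lambda=T^{-1/2-\epsilon}$;
- for Corollary 1, $\rho=T^{-1+\epsilon}$ and $\lambda=T^{-1/2-\epsilon}$.

In each case $\lambda\le m_T(\rho)$ for large $T$.

For $H<2$ we have $1/2<2/(2+H)<1/H$. So Theorem 2 applies with $\rho=r_T(H)$ and bounds $\inf_\tau R(\widehat w_\tau)$. For $H\ge2$, use Proposition 1.

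It remains to treat validation. We first show that some candidate has the required risk, with all sample quantities computed on the first half. For $H<2$, some grid point is within a factor of two of $r_T(H)$, and Theorem 2 applies to it. For $H\ge2$, take a grid point $\rho\in[\|\tilde w\|^2,2\|\tilde w\|^2]$. Then $\tau(\rho)\le C\delta$ and $\|b-\tilde b\|=O_p(1)$. By (A.5) and (A.2), this candidate has excess risk $O_p(\delta)$.

Now condition on the first half. Let $w_j$ be the candidates and $R_j:=R(w_j)$. On the second half, $e_t'w_0$ and $e_t'(w_j-w_0)$ are independent Gaussian variables, because $(w_j-w_0)'\Sigma w_0=0$. The first has variance at most $\bar c$, and the second has variance $R_j$.

By Gaussian and chi-square tail bounds and a union bound, w.p.a.1 the validation loss of every $w_j$, minus that of $w_0$, lies in
$$\big[R_j/2-C\delta\sqrt{R_j},\ \ 2R_j+C\delta\sqrt{R_j}\big].$$
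Hence $R(\widehat w^{\rm val})\le C(\min_jR_j+\delta^2)$, which gives the stated rates. ∎

**Proof of Proposition 2.** *Ridge.* With $\theta=T^{1/3}$, the first-order condition is $g=-\theta w$ for some $\gamma$. By (A.3),
$$\mu=-\theta D^{-1}b,\qquad(\theta I_N+S)v=-Q\xi-Gh.$$
Thus $(b-\tilde b)'\mu\le\theta\|\tilde w\|^2/2$ and $\|v\|\le C(1+\|h\|)/\theta$. Now (A.5) and (A.2) bound the excess risk by $O_p(\theta/T+\theta^{-2})=O_p(T^{-2/3})$.

*Principal components.* Since $YZ'=X-V$ and $\Gamma\preceq2Y'Y$, every $x\in\mathbb R^N$ satisfies
$$x'\Sigma x\le C(\|Xx\|^2+\|x\|^2). \tag{A.21}$$

We have $XP=YZ'P+V$, and the first term has rank at most $K-1$. So the $K$th singular value of $XP$ is at most $C$. Its $(K-1)$th singular value is at least that of $V=XPQ$. The latter is at least $c$, by the law of large numbers on a fixed $(K-1)$-dimensional subspace of $\operatorname{range}(Q)$.

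Let $x_0:=(I_N-\Pi)(w_0-1_N/N)$, and write $\widehat w^{\rm PC}-w_0=x_1-x_0$ with $x_1\in\operatorname{range}(\Pi)$. The singular value bounds give
$$\|Xx_0\|\le C\|x_0\|\le CN^{-1/2},\qquad\|x_1\|\le C\|Xx_1\|.$$
The vector $Xx_0$ is orthogonal to $X\operatorname{range}(\Pi)$. Therefore $-Xx_1$ is the projection of $Xw_0$ onto that space, which has dimension $K-1$ and is determined by $XP$. Since $P\Sigma w_0=0$, the vector $Xw_0$ is independent of $XP$. Hence $\|Xx_1\|^2=O_p(1/T)$, and (A.21) gives the claim.

*Lower bound.* Take $\Omega=I_N$ and the two cores
$$\operatorname{diag}(1\pm T^{-1/2},\ 1\mp T^{-1/2},\ 1,\dots,1).$$
The law of $V$ is the same under both, and the two laws of $Y$ have bounded Kullback–Leibler divergence. The two vectors $b_0$ differ by at least $cT^{-1/2}$, and $\Gamma\succeq I_K/2$ under both. An estimator with excess risk $o_p(1/T)$ under both would therefore distinguish them with vanishing error probabilities. This is impossible when the divergence is bounded. ∎
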